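# Exact Learning of Unordered Tree Patterns: Shorter Proofs and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Amoth, Cull, and Tadepalli that unordered tree patterns under "onto" matching cannot be learned from equivalence and subset queries. The hard patterns have depth two, two variables, and $3m+5$ nodes, and they force $2^m-1$ queries. With more variables, the same proof covers unions of patterns (forests). We also give a short proof of the companion theorem that single patterns are learnable under "into" matching. The extension of that theorem to forests turns out to be false.

## 1 INTRODUCTION

A tree pattern describes a set of structured objects, such as algebraic expressions, by leaving some subtrees variable. When the operations are commutative, the order of the children of a node carries no meaning and the tree is *unordered*. We study how hard it is to identify such a pattern exactly by asking queries [Angluin, 1988].

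The main negative result of [Amoth, Cull, & Tadepalli, 1999], their Theorem 2, says that equivalence and subset queries do not suffice when an instance may have no extra children ("onto" semantics). Their proof encodes three-variable patterns as integer matrices and obtains $s!$ targets of size $\Theta(s^3)$. It uses arithmetic modulo $s$ to tell the targets apart, shows that the rows of a matrix cannot be confused, and sorts queries by their number of variables. The journal version [Amoth, Cull, & Tadepalli, 2001] extends the result to forests. We have seen only its abstract, so our comparisons of proofs refer to the conference text.

Section 3 proves both the tree and the forest result from one familiar fact: the unordered list $x_1\ldots x_n$ matches $a_1\ldots a_n$ in exactly $n!$ ways. The adversary is of the kind introduced by Angluin, which Amoth et al. also use. The simplification comes from a new family of targets, which needs no matrices or arithmetic and gives a stronger bound.

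Amoth et al. also treat "into" semantics, which permits extra children. Section 4 reproves their Theorem 8, that single patterns are then learnable. It keeps their idea of duplicating a variable and pruning the surplus, but needs no simultaneous pruning of subtrees. The section ends by showing that their Corollaries 10 and 11, which assert learnability of forests, are false.

For *ordered* trees, related work includes algorithms under into semantics [Arimura, Sakamoto, & Arikawa, 2001] and a lower bound for unions when equivalence queries return no counterexample [Matsumoto et al., 2003]. Our proofs rely on no earlier result.

## 2 DEFINITIONS

Trees are finite and rooted, and are written parent(child … child). Trees that differ only in the order of children are equal. The *size* of a tree is its number of nodes. In an *instance*, every node is labeled from an infinite alphabet of constants. In a *pattern*, leaves may instead be labeled by variables, which may repeat. A *substitution* $\sigma$ assigns an instance to each variable and so turns a pattern $P$ into an instance $\sigma P$.

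**Matching:** Under *onto* semantics, $P$ matches $t$ if $\sigma P=t$ for some $\sigma$. Under *into* semantics, $P$ matches $t$ if the nodes of some $\sigma P$ can be mapped one-to-one into those of $t$, preserving the root, parents, and labels.

A *forest* is a finite, possibly empty, set of patterns, and matches whatever one of its members matches. We write $L(H)$ for the set of instances matched by $H$. The classes of single patterns and of forests are called UT and UF.

**Queries:** Let $P$ be the target.

- An *equivalence query* EQ($H$) asks whether $L(H)=L(P)$. If not, it returns an instance in exactly one of the two sets.
- A *subset query* SQ($H$) asks whether $L(H)\subseteq L(P)$. The *strong* version also returns an instance witnessing a negative answer.
- A *membership query* MQ($t$) asks whether $t\in L(P)$.

Hypotheses are patterns or forests. A class is *learnable* if some algorithm identifies every target and, at every stage, has used time polynomial in the size of the target and of the largest counterexample so far.

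## 3 NEGATIVE RESULT FOR "ONTO" UT AND UF

### 3.1 EXAMPLE WITH TWO VARIABLES

Consider four targets with variables $x,y$ and constant leaves $a,b$:

$$
\begin{array}{l}
R(\,A_1(x)\ A_2(y)\ B_1(a\,b)\ B_2(a\,b)\,)\\
R(\,A_1(x)\ A_2(y)\ B_1(x\,y)\ B_2(a\,b)\,)\\
R(\,A_1(x)\ A_2(y)\ B_1(a\,b)\ B_2(x\,y)\,)\\
R(\,A_1(x)\ A_2(y)\ B_1(x\,y)\ B_2(x\,y)\,)
\end{array}
$$

If $(x,y)$ is set to $(a,b)$ or to $(b,a)$, all four become the same tree. This gives two common instances. Under any other substitution, the instance shows which target it came from.

A hypothesis that misses a common instance can be refuted without revealing anything. A single pattern that covers both must contain a variable, so it also covers a third instance. Declaring that instance negative rules out at most one target. With $m$ nodes $B_j$, there are $2^m$ targets to rule out.

### 3.2 UT AND UF NON-LEARNABILITY

**Theorem 1** *Let $n\ge2$, $m\ge1$, and $N=1+2n+m(n+1)$. Under onto semantics there are $2^m$ targets, each a pattern of depth two with $n$ variables and $N$ nodes, with the following property. Any learner whose equivalence queries have fewer than $n!$ trees needs at least $2^m-1$ calls to EQ, MQ, and (strong) SQ in the worst case.*

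*Consequently, neither UT nor UF is learnable with EQ, MQ, and SQ, even with forests as hypotheses.*

**Proof:** Take distinct constants $R,A_i,B_j,a_i,d$. For $S\subseteq\{1,\ldots,m\}$ define

$$P_S=R\big(\,A_1(x_1)\ldots A_n(x_n)\ \ B_1(w_1)\ldots B_m(w_m)\,\big),$$

where $w_j$ is the list $x_1\ldots x_n$ if $j\in S$, and the list $a_1\ldots a_n$ otherwise.

If $\sigma$ assigns $a_1,\ldots,a_n$ to the variables in some order, the two lists become equal as unordered lists, so $\sigma P_S$ does not depend on $S$. These substitutions give a set $K$ of $n!$ instances of size $N$. Thus:

(a) *Every target contains $K$.*

Suppose $t=\sigma P_S$ is not in $K$. Then $\sigma x_1\ldots\sigma x_n$ is not a reordering of $a_1\ldots a_n$. So $S$ can be read from $t$: it consists of those $j$ for which the root's $B_j$-subtree differs from $B_j(a_1\ldots a_n)$. Thus:

(b) *An instance outside $K$ lies in at most one target.*

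Substituting $d$ for every variable gives each target an instance outside $K$, so the targets are pairwise inequivalent.

The adversary starts with all $2^m$ targets as candidates. To *reject* an instance $t\notin K$, it discards the candidate containing $t$, if there is one. It answers queries as follows.

- **SQ($H$).** If $L(H)\subseteq K$, answer yes. Otherwise answer no and reject some $t\in L(H)\setminus K$, which serves as the witness for strong SQ. Treat MQ($t$) in the same way, with $\{t\}$ in place of $L(H)$.
- **EQ($H$).** If $H$ misses a member of $K$, return that member. Otherwise, since $H$ has fewer than $n!$ trees, one of its trees $Q$ matches two members of $K$. Then $Q$ contains a variable and has at most $N$ nodes. Replace its variables by $d$ to get $t\in L(H)\setminus K$. Reject $t$ and return it.

By (a) and (b), every answer is correct for all remaining candidates, and each query discards at most one. After fewer than $2^m-1$ queries at least two candidates remain, which proves the bound.

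For the last statement, take $m=n$. The targets and all counterexamples to EQ then have size $O(n^2)$. In time polynomial in $n$, a learner can neither write down $n!$ trees nor ask $2^n-1$ queries, once $n$ is large. □

The case $n=2$ is already Theorem 2 of Amoth et al., in which a hypothesis is a single pattern. It forces $2^m-1$ queries on targets of size $3m+5$, whatever the learner's computing power and however large its queries.

## 4 BOTTOM-UP ALGORITHM FOR "INTO" UT

Throughout this section, matching is into. Let $T$ be a pattern or an instance. An *embedding* of $P$ in $T$ is a one-to-one map of nodes that

- preserves the root and parents,
- sends each constant node to a node with the same constant, and
- sends all occurrences of any one variable to nodes with a common label.

A pattern $P$ matches an instance $t$ exactly when it embeds in $t$. In one direction, restrict the map from $\sigma P$ to the nodes of $P$. In the other, substitute for each variable a single node bearing the common label.

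### 4.1 ALGORITHM DESCRIPTION

The algorithm in Figure 1 keeps one tree $T$ that SQ accepts. It first finds the constant part of the target, using a single variable $z$ in all the variable positions. It then separates the variables, working from the most frequent to the least.

```
t = counterexample to EQ(empty forest);  s = size of t
if SQ(z) return z
T = t with s new leaves labeled z attached to each node of t
prune the constant nodes of T, except the root
prune the variable leaves of T
p = size of T
for k = p down to 1                              % round k
    while some variable with exactly k occurrences
          has a split accepted by SQ
        T = the first such split found
    prune the variable leaves of T
return T
```

Figure 1: Learning One Pattern Under Into Semantics

**Pruning:** To *prune* a set of nodes, visit them once each, in any order. If the node is still present, delete it along with its descendants, and undo the deletion unless SQ accepts the result.

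**Splitting:** Let the variable $y$ have $k$ occurrences in $T$, and fix one of them, $u$. Give every occurrence $w$ of $y$ a new sibling $w'$, labeling all these siblings with one new variable $y'$. For an occurrence $v$ of $y$, possibly $u$ itself, let $T_v$ be the result of then deleting $u$ and $v'$. The $k$ trees $T_v$ are the *splits* of $y$. In each of them, $y$ and $y'$ occur $k-1$ times apiece.

For example, take the target $R(A(x_1x_1)\,B(x_1x_2))$. The loop starts from $R(A(zz)\,B(zz))$. One accepted split is $R(A(zz'z')\,B(zzz'))$. Pruning it gives $R(A(z'z')\,B(zz'))$, which is the target with its variables renamed.

### 4.2 ANALYSIS OF ALGORITHM

Let $P$ be the target. The first lemma uses the standard device of replacing variables by fresh constants, as in [Amoth, Cull, & Tadepalli, 1998].

**Lemma 2** *Form $T^*$ from $T$ by replacing distinct variables with distinct constants that occur in neither $T$ nor $P$. The following are equivalent: (i) $P$ embeds in $T$; (ii) $L(T)\subseteq L(P)$; (iii) $T^*\in L(P)$.*

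**Proof:** Embeddings compose, so (i) implies (ii). Since $T^*\in L(T)$, (ii) implies (iii). By the choice of constants, an embedding of $P$ in $T^*$ is also one in $T$, so (iii) implies (i). □

If SQ($z$) succeeds, the output $z$ is correct. Assume from now on that it fails, so the root of $P$ is a constant. The pattern $P$ embeds in $t$, so it has at most $s$ nodes and embeds in the initial $T$. By Lemma 2, it embeds in every later $T$.

**Lemma 3** *From the end of the first pruning onward, every embedding of $P$ in $T$ sends variable leaves to variable leaves. After each pruning of the variable leaves, every embedding is a bijection.*

**Proof:** A node that survives its visit lies in the image of every embedding in the pruned tree. Indeed, an embedding that misses the node also misses its descendants. It is therefore an embedding in the tree tested at that visit, and the deletion would have been kept.

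After the first pruning, each constant node of $T$ still has its $s$ leaves labeled $z$. Take any embedding and redirect all variable leaves of $P$ to distinct $z$-leaves under the same parents. This is again an embedding, so its image contains every constant node of $T$. Hence $T$ and $P$ have equally many constant nodes.

Later steps do not change the constant nodes. In any embedding they are therefore all taken by constant nodes of $P$, which proves the first claim. Once the variable leaves are pruned, the survivors are in the image too, which proves the second. □

In particular, the number $p$ in Figure 1 is the size of $P$. Write $m_k(T)$ for the number of variables that occur exactly $k$ times in $T$.

**Lemma 4** *Among the variables occurring exactly $k$ times in $T$, at most $m_k(P)$ have no accepted split.*

**Proof:** Fix an embedding of $P$ in $T$. Let $y$ be such a variable, with chosen occurrence $u$. If the embedding missed $u$, it would be an embedding in every split of $y$. So $u$ is the image of an occurrence of some variable $x$ of $P$, and all occurrences of $x$ go to occurrences of $y$.

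Suppose some occurrence $v$ of $y$ is not the image of an occurrence of $x$. Redirect each occurrence of $x$ from its image $w$ to $w'$. The resulting embedding avoids $u$ and $v'$, so $T_v$ is accepted, a contradiction. Thus $x$ occurs exactly $k$ times. Different variables $y$ give different variables $x$. □

**Theorem 5** *Under into semantics, UT is learnable with one EQ and $O(s^2)$ calls to SQ, where $s$ is the size of the counterexample. The same holds with MQ in place of SQ.*

**Proof:** We show by downward induction that, after round $k$,

$$m_j(T)\le m_j(P)\qquad\text{for all } j\ge k. \tag{1}$$

Before round $p$, the inequalities for $j>p$ are trivial. The splits of round $k$ do not affect those for $j>k$. When the while loop ends, Lemma 4 supplies the one for $j=k$.

At that moment, call a leaf of $P$ or $T$ *heavy* if its label is a variable occurring at least $k$ times in that tree. By (1), $T$ has no more heavy leaves than $P$. By Lemma 3, every embedding sends the heavy leaves of $P$ to heavy leaves of $T$, so it uses all of them. The pruning that follows therefore deletes no heavy leaf, and (1) persists.

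After round 1, an embedding is a bijection that sends variable leaves onto variable leaves. Thus $\sum_j j\,m_j(T)=\sum_j j\,m_j(P)$, and (1) forces $m_j(T)=m_j(P)$ for every $j$. The embedding maps the variables of $P$ onto the equally many variables of $T$. So $T$ is $P$ with its variables renamed.

*Bounds:* At most $1+s+ps$ subset queries precede the loop. Round $k$ starts with $p$ nodes, so it makes at most $p/k$ splits, each adding fewer than $k$ nodes. Its while test runs at most $2p/k$ times, and by Lemma 4 each run costs at most $k(m_k(P)+1)$ queries. Its pruning costs at most $2p$. Summing over $k$ gives at most $6p^2$ queries in the loop. Since $p\le s$ and every tree has $O(s^2)$ nodes, the query and time bounds follow.

Finally, every constant of $P$ or $T$ occurs in $t$. The learner can therefore build $T^*$ from constants outside $t$ and, by Lemma 2, ask MQ($T^*$) in place of SQ($T$). □

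### 4.3 UF NON-LEARNABILITY

Amoth et al. pass from trees to forests by a compactness argument. However, duplicating a variable adds leaves, and the enlarged tree may be accepted because of a *different* tree in the target. In fact, a small forest can accept all the relevant enlargements, which brings back the difficulty of onto semantics.

**Theorem 6** *Under into semantics, UF is not learnable with EQ, MQ, and SQ.*

**Proof:** Keep $P_S$, $K$, and $N$ from Theorem 1. Let $G$ be the forest of the following *guards*, for all $i\le n$, $j\le m$, and $C\in\{A_1,\ldots,A_n,B_1,\ldots,B_m\}$. The $z$'s are distinct variables.

$$R(z_0\ldots z_{n+m}),\qquad R(A_i(z_0z_1)),\qquad R(B_j(z_0\ldots z_n)),\qquad R(C(a_i(z_0))).$$

The targets are the forests $G\cup\{P_S\}$. All of them contain $K'=K\cup L(G)$, so (a) holds with $K'$ in place of $K$.

For (b), suppose $t\notin L(G)$ is matched by both $P_S$ and $P_{S'}$, where $j\in S\setminus S'$. By the first three kinds of guard, the root of $t$ has just the children $A_1,\ldots,B_m$, each $A_i$ has one child, and each $B_l$ has $n$ children.

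Since $P_{S'}$ matches, the children of $B_j$ are labeled $a_1,\ldots,a_n$. Since $P_S$ matches, the children of $A_1,\ldots,A_n$ carry these same labels in some order, and hence so do the children of every $B_l$. By the last kind of guard, all these nodes are leaves. Thus $t\in K$, and (b) holds for $K'$.

Each guard requires an extra child or an extra level. So no guard matches a tree obtained from a member of $K$ by deleting subtrees and then relabeling leaves. In particular, substituting $d$ for the variables of $P_S$ gives an instance outside $K'$, and the targets are pairwise inequivalent.

Now run the adversary of Theorem 1, using $K'$ for SQ, MQ, and rejection. For EQ it returns, as before, a missed member of $K$, or else the tree $t$ obtained by putting $d$ for the variables of a pattern $Q$ that matches two members of $K$. We need only check that $t\notin K'$. Since $Q$ embeds in a member of $K$, the preceding paragraph gives $t\notin L(G)$. If $t$ were in $K$, then $Q$ would have $N$ nodes and no variables, and could match only one tree of size $N$.

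So a learner must again ask $2^m-1$ queries or write a hypothesis with at least $n!$ trees. For $m=n$, the targets and counterexamples have size $O(n^2)$, and neither is possible in polynomial time. □

**Remark:** We have followed the formal definition of into matching in [Amoth, Cull, & Tadepalli, 1999]. Their discussion of simultaneous pruning suggests a stricter reading, in which the copies of a variable must land on identical complete subtrees. Theorems 5 and 6 hold under that reading too, since every strict match is a match in our sense and the following checks apply.

- For Theorem 5, the proof of Lemma 3 shows that whenever $P$ embeds in a queried tree, some embedding sends variables to variables. Such an embedding gives (ii) and (iii) of Lemma 2 under the strict reading as well. So SQ and MQ give the same answers as before.
- For Theorem 6, the guards have no repeated variables. The other matches the adversary needs come directly from substitutions, and so are strict.

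## 5 DISCUSSION/SUMMARY

| Class | Queries | Semantics | Learnable? | Justification |
|---|---|---|---|---|
| UT | EQ, SQ, MQ | onto | No | Theorem 1 |
| UF | EQ, SQ, MQ | onto | No | Theorem 1 |
| UT | EQ with SQ or MQ | into | Yes | Theorem 5 |
| UF | EQ, SQ, MQ | into | No | Theorem 6 |

Figure 2: Summary of Results

The three negative entries in Figure 2 have one cause. The targets share a set of instances that no small forest represents exactly, and every other instance belongs to at most one target. Under into semantics, the learner of a single tree escapes by testing trees with extra children. Guards in a forest make those tests uninformative.

**Future Work:** The lower bounds use the fact that hypotheses are forests. They do not address learners whose equivalence queries use a richer language, one able to describe $K$ or $K'$ concisely.

## References

[Amoth, Cull, & Tadepalli, 1998] Amoth, T. R.; Cull, P.; and Tadepalli, P. 1998. Exact learning of tree patterns from queries and counterexamples. In *Proceedings of COLT 1998*, 175–186.

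[Amoth, Cull, & Tadepalli, 1999] Amoth, T. R.; Cull, P.; and Tadepalli, P. 1999. Exact learning of unordered tree patterns from queries. In *Proceedings of COLT 1999*, 323–332.

[Amoth, Cull, & Tadepalli, 2001] Amoth, T. R.; Cull, P.; and Tadepalli, P. 2001. On exact learning of unordered tree patterns. *Machine Learning* 44(3):211–243.

[Angluin, 1988] Angluin, D. 1988. Queries and concept learning. *Machine Learning* 2(4):319–342.

[Arimura, Sakamoto, & Arikawa, 2001] Arimura, H.; Sakamoto, H.; and Arikawa, S. 2001. Efficient learning of semi-structured data from queries. In *Proceedings of ALT 2001*.

[Matsumoto et al., 2003] Matsumoto, S., et al. 2003. Learning of finite unions of tree patterns with repeated internal structured variables from queries. In *Proceedings of ALT 2003*.
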